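# A descent Polak–Ribière–Polyak conjugate gradient method can be stably attracted to a saddle point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Polak–Ribière–Polyak (MPRP) method of Zhang, Zhou and Li always generates descent directions, and it is globally convergent with an Armijo-type line search. We show that it can nevertheless converge to a nondegenerate saddle point from an open set of starting points. This happens with step halving, for every value of the line-search constant, in every dimension $n\ge4$. The example is stable: the same behaviour occurs for every $C^2$ function whose Hessian at a stationary point lies in a certain open set of indefinite matrices. We also show that, for every choice of its parameters, the standard Armijo line search does not give global convergence. There is a smooth coercive function of two variables, and a starting point, for which the gradients stay bounded away from zero.

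*Keywords:* MPRP method; Armijo-type line search; saddle point; global convergence.

## 1. Introduction

Conjugate gradient methods are widely used for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is smooth and possibly nonconvex. Their iterates are

$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

Write $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. Zhang, Zhou & Li (2006) added a third term to the PRP direction (Polak & Ribière, 1969; Polyak, 1969). Their MPRP method takes $d_0=-g_0$ and

$$d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1},\qquad \beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \theta_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}. \tag{1.3}$$

Whatever the step lengths,

$$g_k^Td_k=-\|g_k\|^2. \tag{1.4}$$

For a Lipschitz gradient and a bounded level set, they proved that $\liminf\|g_k\|=0$ when $\alpha_k$ is found by backtracking on

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^2. \tag{1.5}$$

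They also tested, without a convergence theorem, the standard Armijo condition

$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k. \tag{1.6}$$

The nonconvex theory of PRP-type methods has concentrated on stationarity. Powell (1984) showed that the PRP method can cycle under exact line search. Gilbert & Nocedal (1992) obtained convergence by keeping $\beta_k$ nonnegative, and Grippo & Lucidi (1997) by changing the line search. These results do not say whether the points found are minimizers.

For simpler methods, saddle points are known to be exceptional limits. The gradient method with a small constant step avoids strict saddle points from almost every starting point (Lee et al., 2016). Lee et al. (2019) extended this to several other methods and asked what happens under line searches. O'Neill & Wright (2019) treated the heavy-ball method. Muşat & Boumal (2025) treated the gradient method with a modified Armijo rule and a generic initial step.

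Some genericity is needed in such theorems, because a long step can send an open set exactly onto a saddle point of a specially chosen function. The meaningful question is therefore whether a descent method can be attracted to a saddle point in a way that survives perturbation of both the starting point and the function.

We show that the MPRP method can. Take backtracking factor $1/2$ and $n\ge4$. Use either (1.5) with any $\delta\in(0,1)$, or (1.6) with sufficiently small $\delta$. Then there is an open set of nonsingular indefinite matrices such that every saddle point of a $C^2$ function with one of these Hessians attracts an open set of starting points (Theorem 3.6).

This covers Algorithm 2.1 of Zhang, Zhou & Li (2006) with their parameter values. The directions can even be kept arbitrarily close to the negative gradient. We know of no earlier stable example of this kind for a descent conjugate gradient method.

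Our second result is that (1.5) cannot be replaced by (1.6) in the global convergence theorem, for any choice of the parameters (Theorem 4.1).

In Section 2, we state the algorithm and describe its action on a family of quadratic functions. In Section 3, we construct the attracting saddle point. In Section 4, we treat the standard Armijo line search.

## 2. Algorithm

**Algorithm 2.1 (MPRP method)**

**Step 0:** Given $\rho,\delta\in(0,1)$ and $x_0$, set $k:=0$.

**Step 1:** Stop if $g_k=0$. Otherwise form $d_k$ from (1.3), with $d_0=-g_0$.

**Step 2:** Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ that passes the line-search test, which is either (1.5) or (1.6).

**Step 3:** Form $x_{k+1}$ from (1.2), increase $k$ by one and return to Step 1.

Until Section 4, $\rho=1/2$. We consider $f(x)=\frac12x^THx$, where

$$H=2^jA,\qquad A=\operatorname{diag}\big(2+2\varepsilon b_1,\ 2+2\varepsilon b_2,\ 2+2\varepsilon b_3,\ -a,\dots,-a\big), \tag{2.1}$$

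$j\ge0$ is an integer and $\varepsilon,a>0$ are small.

Dividing $f$ by $2^j$ and multiplying the steps by $2^j$ leaves the iterates unchanged. We therefore work with the Hessian $A$ and the trial steps $2^j,\dots,2,1,\frac12,\dots$. The line-search constant becomes

$$\eta=2^{-j}\delta\ \text{ for (1.5)},\qquad \eta=\delta\ \text{ for (1.6)}. \tag{2.2}$$

We shall arrange that $\eta=O(\varepsilon^2)$. A superscript $+$ marks a quantity after one step, and $\beta,\theta$ are the coefficients computed at the end of that step.

Let $u$ and $w$ be the components of $x$ and $d$ in one of the last $n-3$ coordinates. The corresponding components of $g$ and $y$ are $-au$ and $-a\alpha w$. Hence

$$\begin{pmatrix}u^+\\w^+\end{pmatrix}=N\begin{pmatrix}u\\w\end{pmatrix},\qquad N=\begin{pmatrix}1&\alpha\\a&\beta+(1+\theta)\alpha a\end{pmatrix},\qquad \det N=\beta+\theta\alpha a. \tag{2.3}$$

**Remark 2.1** If $\beta\ge0$ and $\theta\ge-1$ at every step, then $N$ is nonnegative. Since $w_0=au_0$, we get $|u_k|\ge|u_0|$ for all $k$. Thus, when $u_0\ne0$, neither steepest descent nor a two-term method with $\beta_k\ge0$ can converge to the saddle point of (2.1), whatever positive steps are used. Our example depends on one negative $\beta_k$ in each period.

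The subspace on which all the pairs $(u,w)$ vanish is invariant. There we regard vectors in $\mathbb R^3$ as functions on three points and multiply them componentwise. Put

$$E(\psi)=\sum_{i=1}^3\frac{g_i^2}{\|g\|^2}\psi_i,\qquad m=E(b),\qquad z=b-m,$$

$$S=E(z^2),\qquad \mu=E(z^3),\qquad \Pi=z^2-S,\qquad W=E(\Pi^2).$$

Write $d=-hg$ with $h=1+\varepsilon v$. Up to a common factor and the signs of the coordinates, the state of the method is $(\ell,v)$. Here $\ell=(\log|g_i|)_{i=1}^3$ is taken modulo constant vectors. By (1.4), $E(v)=0$ after every step.

Since $g^+=g-2\alpha(1+\varepsilon b)hg$, we obtain the following formulae.

| $\alpha$ | $g^+$ | $P$ | $\beta$ | $\theta$ |
|---|---|---|---|---|
| $1$ | $-Pg$ | $1+2\varepsilon(v+bh)$ | $E(P^2)+E(P)$ | $E(Ph)$ |
| $1/2$ | $-\varepsilon Pg$ | $v+bh$ | $\varepsilon^2E(P^2)+\varepsilon E(P)$ | $\varepsilon E(Ph)$ |

We call these *unit steps* and *half steps*. In $(g^{+T}y)d-(g^{+T}d)y$, the part $2\alpha d$ of $y$ cancels. So in both cases (1.3) gives

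$$Pv^+=2\alpha h\,[\,zE(Ph)-E(zPh)\,]. \tag{2.4}$$

The line-search test is $\alpha Q\le1$. For (1.5), $Q=E((1+\varepsilon b+\eta)h^2)$, and for (1.6), $Q=E((1+\varepsilon b)h^2)/(1-\eta)$. In both cases, for bounded $v$ with $E(v)=0$,

$$Q=1+\varepsilon m+\varepsilon^2E(v^2+2bv)+\eta+O(\varepsilon^3). \tag{2.5}$$

Thus the algorithm takes a unit step if $Q\le1$ and a half step if $Q>1$.

## 3. Convergence to a saddle point

We first find an attracting periodic orbit of the states $(\ell,v)$. We then choose the parameters so that the product of the matrices (2.3) over one period is nilpotent.

Let $\nu>0$ be a small constant, to be fixed in Lemma 3.4, and take

$$b=(-1+c,\ -\nu,\ 1+c),$$

where $c$ is a small parameter. We replace $v$ by the coordinate

$$\zeta=v-2z+8\varepsilon\Pi\in\mathbb R^3$$

and write $X=(\ell,\zeta)$. The *base point* has $\varepsilon=c=0$, $\zeta=0$ and weights

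$$\big(g_i^2/\|g\|^2\big)_{i=1}^3=\Big(\frac{1-\nu}4,\ \frac12,\ \frac{1+\nu}4\Big).$$

With $C=(1-\nu^2)/2$, we have at this point

$$m=0,\quad S=S_*:=1-C,\quad \Pi=(C,-C,C),\quad \mu=\nu C,\quad W=C^2. \tag{3.1}$$

Let $K=\lfloor\varepsilon^{-1/4}\rfloor$, so that $\varepsilon K\to0$ and $\varepsilon^2K^2=o(\varepsilon)$. All limits are taken as $\varepsilon\to0$. Implied constants may depend on $\nu$ unless stated otherwise. In the first three lemmas, the steps are prescribed without regard to the line search.

**Lemma 3.1** A unit step from a state with bounded $v$ gives $v^+=2z^++O(\varepsilon)$. If already $v=2z+O(\varepsilon)$, then

$$\ell^+=\ell+6\varepsilon b+O(\varepsilon^2),\qquad m^+=m+12\varepsilon S+O(\varepsilon^2),\qquad \zeta^+=O(\varepsilon^2).$$

*Proof.* The first claim follows from (2.4), because $P$ and $h$ are $1+O(\varepsilon)$.

In the second case, up to $O(\varepsilon^2)$,

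$$P=1+6\varepsilon z+2\varepsilon m,\quad h=1+2\varepsilon z,\quad E(Ph)=1+2\varepsilon m,\quad E(zPh)=8\varepsilon S.$$

This gives $\ell^+$ and $m^+$. By (2.4), $v^+=2z-8\varepsilon z^2-16\varepsilon S+O(\varepsilon^2)$. Since $z^+=z-12\varepsilon S+O(\varepsilon^2)$, this equals $2z^+-8\varepsilon\Pi^++O(\varepsilon^2)$. □

A *cycle of length* $r$ consists of two half steps followed by $r+1$ unit steps. Let $\mathcal R_r$ be the resulting map of $X$.

**Lemma 3.2** Near the base point there is a map $\Psi$, analytic in $(X,c,\varepsilon)$ and with zero $\zeta$-component, such that

$$\mathcal R_r(X)=\Psi(X)+(6\varepsilon rb,\,0)+O(\varepsilon^2K),\qquad r\in\{K,K+1\}. \tag{3.2}$$

The error bound also holds for the first two derivatives in $X$. For $\zeta=0$, the $\ell$-component of $\Psi$ is $\ell+\log|F|$, where

$$F=\Pi+\tfrac53mz+\tfrac13m^2+\varepsilon p+O(\varepsilon m^2+\varepsilon^2), \tag{3.3}$$

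$$p=\Big(\frac S3-\frac{2W}S\Big)z+\frac{2\mu}Sz^2+m\Big(\frac{19}3z^2-\frac{10\mu}{3S}z+\frac S3-\frac{2W}{3S}\Big). \tag{3.4}$$

*Proof.* Let the $\ell$-component of $\Psi$ be the exact value of $\ell$ after the first three steps. Lemma 3.1, applied to the other $r$ steps, gives (3.2).

The multipliers computed below do not vanish at the base point. The one-step maps are therefore analytic, and the estimate holds on a fixed complex neighbourhood. Cauchy's inequalities give the bounds on the derivatives.

Now let $\zeta=0$. We omit terms of order $\varepsilon m^2+\varepsilon^2$. In the first half step, $h=1+2\varepsilon z$ and the multiplier is

$$P_1=3z+m+\varepsilon(-6z^2+2mz+8S). \tag{3.5}$$

Hence $E(P_1h)=m+8\varepsilon S$ and $E(zP_1h)=3S+4\varepsilon mS$. By (2.4),

$$V_1:=P_1v^+=mz-3S+\varepsilon(2Sz+2mz^2-4mS).$$

After the second half step, the gradient is $\varepsilon^2P_2g$, where

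$$\begin{aligned}P_2&=V_1+b(P_1+\varepsilon V_1)\\&=3\Pi+5mz+m^2+\varepsilon(-6z^3-mz^2+7Sz+mS).\end{aligned}$$

Apply (2.4) again, with the weights multiplied by $P_1^2/E(P_1^2)$. Up to $O(\varepsilon+m^2)$, we have

$$E(P_1^2)=9S,\qquad E(P_1P_2)=9\mu+15mS,\qquad E(zP_1P_2)=9W+18m\mu,$$

and therefore

$$V_2:=P_2v^{++}=P_1\frac{zE(P_1P_2)-E(zP_1P_2)}{E(P_1^2)}=\frac{3\mu z^2-3Wz+m(5Sz^2-5\mu z-W)}S.$$

The next unit step changes $P_2$ into $P_2+2\varepsilon(V_2+bP_2)$. Up to a scalar factor, this is $P_2+2\varepsilon(V_2+zP_2)=3F$. □

**Lemma 3.3** At the base point, $D\Psi$ has eigenvalues $-1,\frac13,0,0,0$. At a point with $\zeta=0$, whose $(\ell,c)$ is at a small distance $\varrho$ from the base value, the eigenvalue near $-1$ is

$$\chi=-1+\frac{2\nu}C\Big[m+\varepsilon\Big(5S_*-\frac{C^2}{S_*}\Big)\Big]+O\big((|m|+\varepsilon)(\varrho+\varepsilon)\big). \tag{3.6}$$

*Proof.* The $\zeta$-rows of $D\Psi$ vanish. It remains to study the block $\dot\ell\mapsto\dot\ell+\dot F/F$, where a dot denotes a variation with $b$ fixed. We use the coordinates

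$$\dot m=2E(z\dot\ell),\qquad \dot S=2E(\Pi\dot\ell),$$

and note that $\dot z=-\dot m$. For $\varepsilon=0$, (3.3) gives

$$\dot F=-\dot S-\tfrac13z\dot m-m\dot m. \tag{3.7}$$

If also $m=0$, the block sends $\dot S$ to $\dot S+2E(\dot F)=-\dot S$. So $\chi=-1$ whenever $m=\varepsilon=0$.

At the base point, $1/\Pi=\Pi/W$, so $E(z/\Pi)=\nu/C$ and $E(z^2/\Pi)=1$. The block is then

$$(\dot m,\dot S)\longmapsto\Big(\frac{\dot m}3-\frac{2\nu}C\dot S,\ -\dot S\Big). \tag{3.8}$$

This gives the eigenvalues. For the eigenvalue $-1$, the left eigenvector is $(0,1)$ and the right eigenvector is $(\omega,1)$, where $\omega=3\nu/(2C)$.

It is now enough to find $\partial\chi/\partial m$ and $\partial\chi/\partial\varepsilon$ at the base point. They are the corresponding derivatives of $2E(\Pi\dot F/F)$, evaluated on $(\dot m,\dot S)=(\omega,1)$. By (3.3) and (3.7),

$$\frac{\partial\chi}{\partial m}=2\Big[-\omega+\frac53\Big(\frac\nu C+\frac\omega3\Big)\Big]=\frac{4\omega}3=\frac{2\nu}C.$$

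Similarly,

$$\frac{\partial\chi}{\partial\varepsilon}=2\Big[E(\dot p)+\frac1WE\big(p\,\Pi\,(1+\omega z/3)\big)\Big]. \tag{3.9}$$

For $c=0$, we have $b^3=-\nu b^2+b+\nu$. Together with $\mu=E(b^3)-3mS-m^3$, this gives

$$\dot\mu=-\nu+\omega-3S\omega,\qquad E(z^3\Pi)=\nu CS.$$

Put $p_1=S/3-2W/S$. From (3.4),

$$E(\dot p)=2\dot\mu-\frac{2\mu}S-p_1\omega+\omega\Big(\frac{20S}3-\frac{2W}{3S}\Big),$$

$$\frac1WE\big(p\,\Pi\,(1+\omega z/3)\big)=p_1\omega+\frac{2\mu}S+\frac23\omega\nu^2.$$

Add these and use $\nu=\frac23(1-S)\omega$ and $\nu^2=2S-1$. The sum is $\frac23\omega(5S-W/S)$. Substitution into (3.9) proves (3.6). □

The periodic orbit consists of nine cycles, indexed modulo $9$. Cycle $i$ has length $K+e_i$, where

$$(e_0,\dots,e_8)=(1,1,1,0,1,1,1,1,0).$$

Let $(D_i)$ be the periodic solution of $D_{i+1}=D_i/3+1-e_i$. Then

$$D_4=1+\frac{D_0}{81},\qquad D_0=1+\frac{D_4}{243},\qquad 1<D_0<D_4<1.02,\qquad \sum_iD_i=3.$$

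The largest term is $D_4$ and the smallest is $D_8=D_4/81$. Define

$$\vartheta=\frac{D_4-D_0}{162},\qquad \varphi_i^*=D_4-D_i+\vartheta.$$

Since $D_4-D_8=1-2\vartheta$, we have

$$\vartheta\le\varphi_i^*\le1-\vartheta,\qquad \varphi_4^*-\varphi_0^*=-162\vartheta,\qquad \varphi_i^*-\varphi_0^*>\tfrac12\quad(i\ne0,4), \tag{3.10}$$

$$\frac19\sum_i(\varphi_i^*-\varphi_0^*)=D_0-\frac13>\frac23. \tag{3.11}$$

From now on we assume that

$$\eta=\gamma\varepsilon^2,\qquad \gamma=S_*(3+12\varphi_0^*). \tag{3.12}$$

We define the *phase* $\varphi$ of a state by

$$m=\varepsilon S_*\big[12(\varphi-\varphi_0^*)-11\big]. \tag{3.13}$$

**Lemma 3.4** Fix $\nu>0$ sufficiently small. For all sufficiently small $\varepsilon$, there are an interval $[c_-,c_+]$ and states $X_0,\dots,X_8$, continuous in $c\in[c_-,c_+]$, with $X_{i+1}=\mathcal R_{K+e_i}(X_i)$. Both $c$ and the distances of these states from the base point are $O(\varepsilon K)$. Moreover:

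(i) the phases satisfy $|\varphi_i-\varphi_i^*|\le\vartheta/2$, and $\varphi_0-\varphi_0^*=\pm\vartheta/4$ at $c=c_\pm$;

(ii) the prescribed steps are those chosen by Algorithm 2.1, and every test is decided by a strict inequality;

(iii) the derivative of the period map has spectral radius less than one, and the orbit attracts a run of Algorithm 2.1 that starts with $v=0$.

*Proof.* Let $G$ be the composition of the nine cycles, and let $J$ be $D\Psi$ at the base point. By Lemma 3.3, $I-J^9$ is invertible. By (3.2), the map

$$X\mapsto X+(I-J^9)^{-1}(G(X)-X)$$

is a contraction of a small fixed ball when $c$ and $\varepsilon$ are small. Hence $G$ has a fixed point $X_0$, continuous in $c$. It lies within $O(\varepsilon K)$ of the fixed point of $\Psi|_{\varepsilon=0}$.

At the latter point, the first and third components of $F$ are equal. By (3.3), this means $z_1+z_3+\frac53m=0$, that is, $m=6c$. Therefore $m(X_0)=6c+O(\varepsilon K)$.

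By continuity, there is an interval on which $|\varphi_0-\varphi_0^*|\le\vartheta/4$, with the stated values at its ends. On this interval, $c=O(\varepsilon K)$, and all $X_i$ are within $O(\varepsilon K)$ of the base point. Their $\zeta$-components are $O(\varepsilon^2)$ by Lemma 3.1.

(i) Linearize (3.2) at the base point. The error is $O(\varepsilon^2K^2)=o(\varepsilon)$. By (3.8),

$$\begin{aligned}m_{i+1}&=\tfrac13m_i-\tfrac{2\nu}CS_i+12\varepsilon S_*e_i+A_1+o(\varepsilon),\\ S_{i+1}&=-S_i+12\varepsilon\nu Ce_i+A_2+o(\varepsilon),\end{aligned}$$

where $A_1,A_2$ do not depend on $i$. The period is odd, so the second equation gives $S_i-S_0=O(\nu\varepsilon)+o(\varepsilon)$. The first then gives

$$\varphi_i-\varphi_0=\varphi_i^*-\varphi_0^*+O(\nu^2)+o(1).$$

The constants in these two $O$-terms are absolute. Fix $\nu$ so that the term $O(\nu^2)$ is at most $\vartheta/8$ in modulus. Then (i) holds for small $\varepsilon$.

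(ii) Consider a state within $O(\varepsilon K)$ of the base point, with $v=2z+O(\varepsilon)$. By (2.5), (3.12) and (3.13),

$$Q-1=12S_*\varepsilon^2(\varphi+o(1)). \tag{3.14}$$

Since $\varphi_i\ge\vartheta/2$, a half step is taken at $X_i$. By (3.5), the new value of $m$ is $\nu C/S_*+o(1)>0$. So (2.5) forces a second half step.

By Lemma 3.1, the state that lies $t$ unit steps before $X_{i+1}$ has phase $\varphi_{i+1}-t(1+o(1))$. As $\varphi_{i+1}\le1-\vartheta/2$, (3.14) gives $Q<1$ there. The one exception is the first unit step of a cycle, where $v$ is merely bounded. The $o(1)$ in (3.14) then becomes $O(1)$, but $t>K$, so again $Q<1$.

(iii) The derivative $DG(X_0)$ is a product of nine matrices of the form $D\Psi(X_i)+O(\varepsilon^2K)=J+O(\varepsilon K)$. First-order perturbation of the simple eigenvalue $-1$ of $J^9$ shows that $DG(X_0)$ has the eigenvalue

$$\lambda=-1+\sum_i(\chi_i+1)+O(\varepsilon^2K^2),$$

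where $\chi_i$ is given by (3.6) at $X_i$. Since $C\le S_*$, (3.11), (3.13) and (i) give

$$\frac19\sum_i\Big[m_i+\varepsilon\Big(5S_*-\frac{C^2}{S_*}\Big)\Big]\ge\varepsilon S_*(8-6\vartheta-11+4)>\frac{\varepsilon S_*}2.$$

Hence $|\lambda|\le1-c_1\varepsilon$ for a constant $c_1>0$. The other eigenvalues tend to $3^{-9}$ or to $0$.

These three groups of eigenvalues stay separated, and $J^9$ is diagonalizable. So $\|DG(X_0)\|\le1-c_1\varepsilon$ in a norm that is equivalent to the Euclidean norm uniformly in $\varepsilon$. The second derivatives of $G$ are uniformly bounded. Therefore $G$ contracts a ball about $X_0$ of radius $c_2\varepsilon$, for a constant $c_2>0$.

Now start from $v=0$ and $\ell=\ell(X_0)-(6K+2)\varepsilon b$. The first unit step adds $2\varepsilon b+O(\varepsilon^2)$ to $\ell$. By Lemma 3.1, after $K$ further unit steps the state is within $O(\varepsilon^2K)=o(\varepsilon)$ of $X_0$. Its images under $G$ stay at distance $o(\varepsilon)$ and tend to $X_0$. The estimates in (ii) apply to this whole run, so it is a run of Algorithm 2.1. □

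The orbit does not depend on $a$. We now use the two free parameters $c$ and $a$ to control the directions of negative curvature.

**Lemma 3.5** For all sufficiently small $\varepsilon$, there are $c\in[c_-,c_+]$ and $a\in[\varepsilon^4,\varepsilon]$ such that the product of the matrices (2.3) over one period of the orbit is nilpotent.

*Proof.* We read $\beta$ and $\theta$ from the table in Section 2.

- At a unit step, $\beta=2+O(\varepsilon)$ and $\theta=1+O(\varepsilon)$.
- At the second half step of a cycle, $\beta=\varepsilon(\nu C/S_*+o(1))$ and $\theta=O(\varepsilon)$.
- At the first half step of cycle $i$, (3.5) gives $\theta=O(\varepsilon^2)$ and

$$\beta=\varepsilon(m_i+11\varepsilon S_i)+O(\varepsilon^3)=12S_*\varepsilon^2\big(\varphi_i-\varphi_0^*+o(1)\big). \tag{3.15}$$

By (3.10), the value (3.15) is negative for $i=4$ and positive for $i\ne0,4$.

Let $N_0$ be the matrix of the first half step of cycle $0$, and put $\Delta(c,a)=\det N_0$. By (2.3), (3.15) and Lemma 3.4(i),

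$$\Delta(c_-,a)<0<\Delta(c_+,a)\qquad(\varepsilon^4\le a\le\varepsilon). \tag{3.16}$$

Let $\mathcal N$ be the product over the period that begins just after this step and ends with it. Let $U(c,a)$ be the first component of $\mathcal N(1,a)^T$. It does not involve the second row of $N_0$. We claim that

$$U(c,\varepsilon^4)<0<U(c,\varepsilon)\qquad(c_-\le c\le c_+). \tag{3.17}$$

For $a=\varepsilon$, all the matrices are nonnegative, so $U\ge1$.

For $a=\varepsilon^4$, consider $q=w/u$. With $N_{22}$ the lower right entry of $N$,

$$q^+=\frac{a+N_{22}q}{1+\alpha q}.$$

Before cycle $4$, we have $u>0$ and $a/4\le q\le3$. Each unit step gives $q^+\ge\min\{6q/5,\,1/4\}$. Since $K/\log(1/\varepsilon)\to\infty$, cycle $4$ begins with $1/4\le q\le3$.

Its first half step makes $q$ negative and of exact order $\varepsilon^2$. Its second half step leaves $q$ negative and of exact order $\varepsilon^3$. Meanwhile $u$ stays positive.

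During the following unit steps, as long as $u\ge0$, the number $u$ decreases and $au\le|w|/4$. Thus $w$ stays negative and $|w^+|\ge\frac54|w|$. After $O(\log(1/\varepsilon))<K$ steps, both $u$ and $w$ are negative. All the remaining matrices before $N_0$ are nonnegative, and so is the first row of $N_0$. Hence $U<0$, which proves (3.17).

The Poincaré–Miranda theorem (see Kulpa, 1997) states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides, and the second on the other pair. By (3.16) and (3.17), there is a point at which $\Delta=U=0$.

At that point, $N_0(u,w)^T=(u+w/2)(1,a)^T$. So the range of $\mathcal N$ lies in the span of $(1,a)^T$, and $\mathcal N(1,a)^T=U\,(1,a)^T=0$. Therefore $\mathcal N^2=0$. □

We can now prove the main result.

**Theorem 3.6** Let $\rho=1/2$, $n\ge4$ and $\sigma>0$. Let Algorithm 2.1 use either (1.5) with any $\delta\in(0,1)$, or (1.6) with $0<\delta\le\delta_0(\sigma)$, where $\delta_0(\sigma)$ is sufficiently small. Then there are a symmetric matrix $H$ with three positive and $n-3$ negative eigenvalues, a nonempty open cone $\mathcal C\subset\mathbb R^n$ and a number $\kappa>0$ with the following property.

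Let $f:\mathbb R^n\to\mathbb R$ be any continuously differentiable function that satisfies

$$\|\nabla f(x)-H(x-x^*)\|\le\kappa\|x-x^*\| \tag{3.18}$$

in a neighbourhood of a point $x^*$. Then, for every $x_0\in x^*+\mathcal C$ sufficiently close to $x^*$, the iterates converge R-linearly to the saddle point $x^*$. Moreover,

$$\|d_k+g_k\|\le\sigma\|g_k\|\qquad\text{for all }k. \tag{3.19}$$

*Proof.* We first satisfy (2.2) and (3.12) with a small $\varepsilon$. For (1.5), take $j$ large and $\varepsilon=(2^{-j}\delta/\gamma)^{1/2}$. For (1.6), take $j=0$ and $\varepsilon=(\delta/\gamma)^{1/2}$. Choose $c$ and $a$ by Lemma 3.5, and define $H$ by (2.1).

Consider first $f(x)=\frac12x^THx$. Let $\Phi$ be the map of the pair $\xi=(x,d)\in\mathbb R^{2n}$ given by two periods of the prescribed steps. It is positively homogeneous of degree one. Let $\xi^*$ represent $X_0$, with all $(u,w)=0$. Two periods restore the signs of the coordinates, so $\Phi(\xi^*)=\Lambda\xi^*$ with $\Lambda>0$. Along this orbit, $f$ is positive and strictly decreasing. Hence $\Lambda<1$.

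We examine the derivative, at the ray of $\xi^*$, of the map that $\Phi$ induces on rays. The pairs $(u,w)$ enter $\beta$ and $\theta$ only quadratically, so this derivative is block diagonal. One block is $DG(X_0)^2$, which has spectral radius less than one by Lemma 3.4. The others are products of the matrices (2.3) over two periods, divided by $\Lambda$. They are nilpotent by Lemma 3.5.

Consequently, the ray of $\xi^*$ has a compact neighbourhood $\mathcal V$ in the space of rays that is mapped into its own interior. We choose $\mathcal V$ so small that, on it, all tests select the prescribed steps by strict inequalities and

$$\|\Phi(\xi)\|<\Lambda'\|\xi\|\qquad\text{for some }\Lambda'<1.$$

By Lemma 3.4(iii), with suitable signs of the coordinates, some run with $d_0=-g_0$ reaches the interior of $\mathcal V$ after finitely many steps, all decided strictly. The same is then true for all starting directions in a compact neighbourhood of its starting direction. Let $\mathcal C$ be the cone over the interior of that neighbourhood.

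On the reference run and on the periodic orbit, $\|d+g\|=O(\varepsilon)\|g\|$. Taking $\varepsilon$ and both neighbourhoods small gives (3.19) with strict inequality.

Now let $f$ satisfy (3.18). The algorithm commutes with the rescaling

$$f_r(x)=r^{-2}\big(f(x^*+rx)-f(x^*)\big).$$

On any fixed bounded set and for all small $r$, the values and gradients of $f_r$ differ from those of $\frac12x^THx$ by $O(\kappa)$. The properties above involve finitely many steps and strict inequalities on compact sets of normalized states. So they persist for all such $f_r$ if $\kappa$ is small.

Rescale after every two periods. By induction, the ray of the state returns to $\mathcal V$ each time, and its norm is multiplied by less than $\Lambda'$. This proves R-linear convergence and (3.19). □

**Corollary 3.7** Let the parameters be as in Theorem 3.6. There is a nonempty open set of nonsingular indefinite symmetric matrices with the following property. If $f\in C^2$ has a stationary point whose Hessian lies in this set, and $x_0$ has an everywhere positive probability density, then Algorithm 2.1 converges to that saddle point with positive probability. One such function is the coercive polynomial $\frac12x^THx+\|x\|^4$.

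*Proof.* Take a ball about $H$ that has radius at most $\kappa/2$ and consists of nonsingular matrices. Taylor's theorem gives (3.18). □

**Remark 3.1** The same compactness argument shows that the attraction survives small changes in $\rho$, in $\delta$ and in the initial trial step. It is therefore not caused by an exceptional step length.

**Remark 3.2** Theorem 3.6 is an existence result. The negative eigenvalue is small compared with the positive ones. We have not estimated $\kappa$ or the aperture of $\mathcal C$, and we expect both to be extremely small. The theorem does not cover Wolfe line searches or the curvature-based initial step that Zhang, Zhou & Li (2006) also propose.

## 4. The standard Armijo line search

With (1.6), even stationarity can fail. As in Powell (1984), we prescribe an orbit with finitely many accumulation points and then fit a function to it.

**Theorem 4.1** For every $\rho,\delta\in(0,1)$, there are a function $f\in C^\infty(\mathbb R^2)$ and a starting point for which Algorithm 2.1 with (1.6) satisfies $\|g_k\|\ge1$ at every iterate after the first. The function equals a strongly convex quadratic outside a compact set, so it has a Lipschitz gradient and bounded level sets.

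*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and number the iterates from $-1$. By (1.4), $d_k=(-1+\mathrm it_k)g_k$ with $t_k$ real. In the plane, $(g^Ty)d-(g^Td)y=\det(y,d)\,\mathrm ig$. So (1.3) becomes

$$t_{k+1}=\Big(\frac{g_k^Tg_{k+1}}{\|g_k\|^2}-1\Big)t_k+\frac{\det(g_k,g_{k+1})}{\|g_k\|^2}. \tag{4.1}$$

Let $M=\rho^{-2l}$ for a large integer $l$, and put $q=M-1$. Let $T>0$ be large, and let $s$ be a small power of $\rho$. These three constants will be fixed in the order $M,T,s$. For $j\ge0$, prescribe

$$g_{2j}=\mathrm i^j,\qquad g_{2j+1}=-q\,\mathrm i^j,\qquad \alpha_{2j}=sM^{-j},\qquad \alpha_{2j+1}=sM^{-j-5/2}.$$

All these steps are powers of $\rho$. Equation (4.1) reads $t_{2j+1}=-Mt_{2j}$ and $t_{2j+2}=-t_{2j+1}-1/q$. It is solved by $t_{2j}=q^{-2}+TM^j$. With $\lambda=qM^{-3/2}$, we obtain

$$\begin{aligned}\alpha_{2j}d_{2j}&=sT\,\mathrm i^{j+1}+s(\mathrm i/M)^jB_0,& B_0&=-1+\mathrm iq^{-2},\\ \alpha_{2j+1}d_{2j+1}&=\lambda sT\,\mathrm i^{j+1}+s(\mathrm i/M)^jB_1,& B_1&=qM^{-5/2}(1+\mathrm iMq^{-2}).\end{aligned}$$

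Define $p_0=0$, $p_{2j+1}=p_{2j}+sT\,\mathrm i^{j+1}$ and $p_{2j+2}=p_{2j+1}+\lambda sT\,\mathrm i^{j+1}$. This sequence has period eight. Its even terms are the corners of a square, and its odd terms lie on the sides. The displayed steps are the increments of

$$x_{2j}=p_{2j}+s(\mathrm i/M)^jZ_0,\qquad x_{2j+1}=p_{2j+1}+s(\mathrm i/M)^jZ_1,$$

where

$$Z_0=-\frac{B_0+B_1}{1-\mathrm i/M}=1+O(M^{-1}),\qquad Z_1=\frac{\mathrm iZ_0}M-B_1.$$

Put $f_k=g_k^T(x_k-p_k)$. Then

$$f_{2j}=sM^{-j}\operatorname{Re}Z_0,\qquad f_{2j+1}=sM^{-j}\big(q^2M^{-5/2}+qM^{-1}\operatorname{Im}Z_0\big).$$

Hence, uniformly in $k\ge0$,

$$f_k=\alpha_k\|g_k\|^2\big(1+O(M^{-1/2})\big),\qquad f_{k+1}/f_k=O(M^{-1/2}).$$

Fix $M$ so large that $q\ge1$, $\lambda<\min\{1,\rho^{-1}-1\}$, $\|x_k-p_k\|\le2s$ and

$$f_k-f_{k+1}\ge\delta\alpha_k\|g_k\|^2\qquad(k\ge0). \tag{4.2}$$

Let

$$r=\tfrac1{10}sT\min\{\lambda,\ \rho^{-1}-1-\lambda,\ (\rho^{-1}-1)\lambda\},$$

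and fix $T\ge2$ so large that $4s/\rho<r$. The eight discs of radius $2r$ about the $p_k$ are disjoint, and $\|x_k-p_k\|<r$.

For $k\in\{2j,2j+1\}$, the point $x_k+\rho^{-1}\alpha_kd_k$ lies at least $9r$ beyond the corner $p_{2j+2}$, measured in the direction $\mathrm i^{j+1}$. Longer trial steps go further in this direction. So every trial step longer than $\alpha_k$ ends outside all eight discs.

Using smooth cut-off functions, define $f$ so that

- $f(x)=g_k^T(x-p_k)$ on the disc of radius $r$ about $p_k$;
- $f(x)=1+\frac12\|x-x_0\|^2$ outside the discs of radius $2r$.

This is consistent because $(g_k)$ also has period eight. For small $s$, all $f_k<1$. Every trial step longer than $\alpha_k$ is therefore rejected, and $\alpha_k$ is accepted by (4.2).

It remains to start the orbit with a steepest descent step. Put $x_{-1}=x_0-\mathrm i/t_0$, and take $s\le1/4$ so small that this point lies outside the discs. Then $g_{-1}=-\mathrm i/t_0$, and the unit step along $-g_{-1}$ ends at $x_0$. It is accepted because

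$$f(x_{-1})-f(x_0)\ge1-2s\ge\delta/t_0^2.$$

Finally, (4.1) with $t_{-1}=0$ gives the required value $t_0$. The algorithm thus generates the prescribed orbit, on which $\|g_k\|\in\{1,q\}$ for all $k\ge0$. □

## References

Gilbert, J. C. & Nocedal, J. (1992) Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.*, **2**, 21–42.

Grippo, L. & Lucidi, S. (1997) A globally convergent version of the Polak–Ribière conjugate gradient method. *Math. Program.*, **78**, 375–391.

Kulpa, W. (1997) The Poincaré–Miranda theorem. *Amer. Math. Monthly*, **104**, 545–550.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. & Recht, B. (2019) First-order methods almost always avoid strict saddle points. *Math. Program.*, **176**, 311–337.

Lee, J. D., Simchowitz, M., Jordan, M. I. & Recht, B. (2016) Gradient descent converges to minimizers. arXiv:1602.04915.

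Muşat, A.-A. & Boumal, N. (2025) Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.

O'Neill, M. & Wright, S. J. (2019) Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math. Program.*, **176**, 403–427.

Polak, E. & Ribière, G. (1969) Note sur la convergence de méthodes de directions conjuguées. *Rev. Française Informat. Recherche Opérationnelle*, **3**, 35–43.

Polyak, B. T. (1969) The conjugate gradient method in extremal problems. *USSR Comput. Math. Math. Phys.*, **9**, 94–112.

Powell, M. J. D. (1984) Nonconvex minimization calculations and the conjugate gradient method. *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066. Berlin: Springer, pp. 122–141.

Zhang, L., Zhou, W. & Li, D.-H. (2006) A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.*, **26**, 629–640.
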